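\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\def\E{\mathbb{E}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Tr{\operatorname{Tr}}
\def\tr{\operatorname{tr}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\i{\mathrm{i}}
\def\t{\mathrm{T}}
\def\da{\dagger}
\def\bT{\mathbf{T}}
\def\bs{\mathbf{s}}
\def\bw{\mathbf{w}}
\def\bg{\mathbf{g}}
\def\bk{\mathbf{k}}
\def\bL{\bm{\Lambda}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cX{\mathcal{X}}

\begin{document}

\title{A direct proof of the spectral law of non-Hermitian deep-Hebbian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recurrent network that stores a sequence in asymmetric Hebbian couplings has a
non-normal Jacobian. Jiang, Chen, Hou and Huang derived self-consistent equations
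for its eigenvalue density by an annealed saddle-point calculation. We prove that
these equations give the limit in probability of the empirical spectral
distribution. The result covers binary and Gaussian patterns, every positive load
and every fixed Hebbian length. The neural gains lie in $[0,1]$, are fixed
independently of the patterns, and have a nonzero limiting distribution. We also
identify the support of the limit, prove the boundary equations wherever their
denominators do not vanish, and recover the ring law. The proof adds one neuron at
a time. A Schur complement gives the equations, and analyticity in the spectral
parameter justifies removing the regularization. No saddle points, diagrams, nets
or least singular value estimates are needed.
\end{abstract}

\maketitle

\section{Introduction}
A neural circuit can replay an ordered list of activity patterns if its synapses
link each pattern to those that follow it~\cite{SK,Gillett}. Such couplings are
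asymmetric. The growth rates and frequencies of small perturbations are therefore
the complex eigenvalues of a non-Hermitian random matrix. Jiang, Chen, Hou and
Huang~\cite{JCHH} studied the deep-Hebbian network, in which the links extend over
$d$ steps of the sequence. Their main result is a closed set of equations for the
eigenvalue density of the Jacobian and for the boundary of its support.

Their derivation exchanges a logarithm with the disorder average and reduces
fourteen saddle-point equations. For the coupling matrix it is checked against a
sum of planar diagrams. The regularization of the determinant is removed only
after the large-size limit, and a rigorous proof is left open. A general formal
theory of matrix products has since appeared in Ref.~\cite{BP}.

The closest rigorous work is that of Bose and Hachem~\cite{BH}, who proved the ring
law for a single cyclic shift, unit gains and non-real entries. Their proof rests
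on a least singular value estimate, obtained through nets, compressible and
incompressible vectors, and decoupling. Related autocovariance matrices are
treated in Ref.~\cite{YY}. Recent theorems on polynomials in random matrices assume
Gaussian entries~\cite{Collins} or bounded densities~\cite{Han}. To our knowledge,
no earlier proof covers the deep-Hebbian model with its binary patterns.

In this work we prove the spectral law by studying one object, the Schur
complement created when a neuron is added. It is a quadratic form in the pattern
entries of that neuron. Its mean gives the self-consistent equations, and its
anti-concentration shows that the determinant is not too small. Anti-concentration
requires the coefficients of the form to be spread out, which is usually the
laborious part. Here it is a deterministic fact: the coefficients are visibly
spread when the spectral parameter is infinite, and analyticity carries this to
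most finite values.

We have not seen this last step elsewhere. The other ideas are borrowed. We use
Girko's Hermitization~\cite{Girko,BC} in its $2\times2$ form~\cite{FZ}, the
column-removal method of Marchenko and Pastur~\cite{MP}, Cartan's minimum modulus
estimate~\cite{Levin}, and a quadratic Littlewood--Offord inequality~\cite{MNV}.
Following a corank along growing minors is due to Costello, Tao and Vu~\cite{CTV},
and its version for products of singular values to Sah, Sahasrabudhe and
Sawhney~\cite{SSS}.

\section{Model}
\label{sec:model}
The network has $N$ neurons with currents obeying
$\tau\dot r_i=-r_i+\sum_jJ_{ij}\Phi(r_j)$, where $\Phi=\tanh$. It stores a cycle of
$P$ patterns, the rows of a $P\times N$ matrix $\xi$, through
\begin{equation}
 J=\frac1N\,\xi^\t X\xi,\qquad
 X_{\mu\mu'}=c\,\delta_{\mu\mu'}+\gamma\sum_{r=1}^d\delta_{\mu,\mu'+r}.
\end{equation}
Pattern indices are taken modulo $P$. Reversing the order of the patterns
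exchanges $X$ and $X^\t$, so the direction of the links does not affect the law of
$J$. The circulant $X$ is normal, with eigenvalues $\Lambda(2\pi\mu/P)$, where
\begin{equation}
 \Lambda(\theta)=c+\gamma\sum_{r=1}^d e^{-\i r\theta}.
\end{equation}
At an operating point $r^*$ the Jacobian is $\tilde D-1$, where
\begin{equation}
 \tilde D=J\Phi',\qquad \Phi'=\operatorname{diag}(\phi_1,\dots,\phi_N),\qquad
 \phi_i=\Phi'(r_i^*).
\end{equation}
We call the $\phi_i$ gains. As in the calculation of Ref.~\cite{JCHH}, the
operating point is held fixed while the patterns are drawn. We assume the
following throughout.
\begin{enumerate}
\item The entries of $\xi$ are i.i.d., real, symmetric and subgaussian, with
variance one. This includes uniform signs and standard Gaussians.
\item $P/N\to\alpha\in(0,\infty)$. The real numbers $c$ and $\gamma\ne0$ and the
integer $d\ge1$ are fixed.
\item The gains are deterministic and lie in $[0,1]$. Their empirical distribution
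converges weakly to a law $\nu\ne\delta_0$.
\end{enumerate}
The symmetric case $\gamma=0$ is covered at the end of Sec.~\ref{sec:proof}.

\section{Spectrum of the linearized dynamics}
\subsection{The Jacobian matrix}
Angle brackets denote the average over $\phi\sim\nu$ and an independent uniform
angle $\theta$. For $w\in\C\setminus\{0\}$ the unknowns are $T,s\in\C$ and
$a,b\ge0$. Put
\begin{gather}
 q=|w-\phi s|^2+\phi^2b^2,\qquad Q=|1-\Lambda T|^2+|\Lambda|^2a^2,\\
 A=\av{\frac1q},\quad B=\av{\frac{\phi}{q}},\quad C=\av{\frac{\phi^2}{q}},\quad
 I=\alpha\av{\frac{|\Lambda|^2}{Q}},\quad E=\alpha\av{\frac{\Lambda}{Q}}.
\end{gather}
The self-consistent system is
\begin{equation}
 T=B\bar w-C\bar s,\qquad a=Cb,\qquad s=E-I\bar T,\qquad b=Ia,\qquad CI\le1.
 \label{eq:S}
\end{equation}
Since $C,I>0$, the inequality forces all five averages to be finite. The Green's
function is
\begin{equation}
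 G(w)=A\bar w-B\bar s .
\end{equation}

\begin{theorem}
\label{thm1}
Under the assumptions of Sec.~\ref{sec:model}, Eq.~\eqref{eq:S} has exactly one
solution for every $w\ne0$, and this solution is continuous in $w$. The empirical
eigenvalue distribution of $\tilde D$ converges weakly in probability to the
probability measure
\begin{equation}
 \rho=\frac1\pi\frac{\partial G}{\partial\bar w},
\end{equation}
where the derivative is taken in the sense of distributions.
\end{theorem}

If $b>0$, then $CI=1$. Whenever $CI=1$, Eq.~\eqref{eq:S} is equivalent to
\begin{equation}
 CI=1,\qquad CE=Bw,\qquad T=B\bar w-C\bar s,\qquad a=Cb.
 \label{eq:J}
\end{equation}
These are the density equations of Ref.~\cite[Sec.~III A]{JCHH}, whose variables are
$\hat t'=-\bar s$, $\hat u'\hat v=-b^2$, $u'v=a^2$ and $uv=ACb^2$. The
\emph{boundary equations} of that paper are Eq.~\eqref{eq:J} with $a=b=0$.

\begin{theorem}
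\label{thm2}
Under the same assumptions, let $\Omega=\{w\ne0:b(w)>0\}$.
\begin{enumerate}
\item[(i)] The measure $\rho$ has a real-analytic, strictly positive density on the
open set $\Omega$. It has no mass outside $\overline\Omega\cup\{0\}$.
\item[(ii)] If the boundary equations have a solution at $w\ne0$, then
$w\in\partial\Omega$. Conversely, they hold at every nonzero $w\in\partial\Omega$
at which $w-\phi s(w)\ne0$ for all $\phi$ in the support of $\nu$.
\end{enumerate}
\end{theorem}

The last condition says that the denominator $q$ does not vanish. Since
$C<\infty$, it holds automatically if $\av{(\phi-t)^{-2}}=\infty$ for every nonzero
$t$ in the support of $\nu$. This covers every finitely supported $\nu$, as well as
the Gaussian currents used in Ref.~\cite{JCHH}.

\subsection{The coupling matrix and the ring law}
The coupling matrix corresponds to $\phi\equiv1$. Then $T=G$ and
$A=B=C=|G|^2+a^2$, so in $\Omega$ the system becomes
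\begin{equation}
 \alpha\av{\frac{|\Lambda|^2(|G|^2+a^2)}{|1-\Lambda G|^2+|\Lambda|^2a^2}}=1,\qquad
 \alpha\av{\frac{\Lambda}{|1-\Lambda G|^2+|\Lambda|^2a^2}}=w.
\end{equation}
For a single shift, the support is explicit for arbitrary gains.

\begin{corollary}
\label{cor}
Let $c=0$ and $d=1$. Then $\Omega=\{R_{\rm in}<|w|<R_{\rm out}\}$, where
\begin{equation}
 R_{\rm out}^2=\gamma^2\bigl(\alpha\av{\phi^2}+\av{\phi}^2\bigr),\qquad
 R_{\rm in}^2=\frac{\alpha\gamma^2}{y}\av{\frac{\phi}{(1+\phi y)^2}}.
\end{equation}
Here $y>0$ solves $\av{\phi y/(1+\phi y)}=\alpha$ if $\alpha<\nu(\phi>0)$, and
$R_{\rm in}=0$ otherwise. For $\phi\equiv1$ the radii are $|\gamma|(1+\alpha)^{1/2}$
and $|\gamma|(1-\alpha)_+^{3/2}$, and for $w\in\Omega$ the mass $f$ of the centered
disc of radius $|w|$ satisfies
\begin{equation}
 \gamma^2f\,(2f+\alpha-1)^2=|w|^2(f+\alpha).
 \label{eq:cubic}
\end{equation}
\end{corollary}

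Theorem~\ref{thm2} and Corollary~\ref{cor} are deterministic. They are proved in
Appendices~\ref{app:boundary} and~\ref{app:ring}.

\section{Derivation of the spectral law}
\label{sec:proof}
Set
\begin{equation}
 Z=N^{-1/2}\xi\,\Phi'^{1/2},\qquad M=w-Z^\t XZ,\qquad \eta=e^{-\sqrt{\log N}}.
\end{equation}
Then $\det M=\det(w-\tilde D)$. The scale $\eta$ is $N^{-o(1)}$, yet it is smaller
than every power of $1/\log N$. The norm $\|\xi\|/\sqrt N$ has bounded moments of
all orders, and it is at most a constant $L$ with probability tending to
one~\cite[Theorem~4.4.5]{Vershynin}. Implied constants may depend on the model and
on the fixed region in which $w$ varies.

The eigenvalue potential, its regularization, and the regularized Green's function
are
\begin{equation}
 u_N=\frac{\log|\det M|}{N},\qquad
 u_N^\eta=\frac{\log\det(M^\da M+\eta^2)}{2N},\qquad
 G_N=2\partial_wu^\eta_N.
\end{equation}
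Thus $G_N=N^{-1}\Tr M^\da(MM^\da+\eta^2)^{-1}$. We need three lemmas, proved in
Appendices~\ref{app:unique}, \ref{app:cavity} and~\ref{app:det}.

\begin{lemma}
\label{lem1}
For $w\ne0$, Eq.~\eqref{eq:S} has at most one solution.
\end{lemma}

\begin{lemma}
\label{lem2}
For $w\ne0$, Eq.~\eqref{eq:S} has a solution, which is continuous in $w$. The
integral of $\E|G_N-G|$ over any bounded region tends to zero. Uniformly on compact
subsets of $\C\setminus\{0\}$,
\begin{equation}
 \E\Tr\,\eta^2(M^\da M+\eta^2)^{-1}=O(\eta N).
 \label{eq:count}
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem3}
Let $w$ be independent of $\xi$ and uniform on a closed disc that avoids the real
axis. Then $u_N^\eta(w)-u_N(w)\to0$ in probability.
\end{lemma}

The idea behind Lemma~\ref{lem3} is as follows. By Eq.~\eqref{eq:count}, only
$O(\eta N)$ singular values are small. Adding a neuron usually removes the smallest
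singular value from the determinant, at a cost that is only polylogarithmic in the
exponent. The last $O(\sqrt\eta N)$ neurons therefore remove all the small ones.

\begin{proof}[Proof of Theorem~\ref{thm1}]
Only the convergence remains to be shown. Work on the event $\|Z\|\le L$, where the
eigenvalues lie in a fixed disc. As an average of functions $\log|w-\lambda|$, the
potential $u_N$ is bounded in $L^2_{\rm loc}$. Also $u_N\le u_N^\eta\le O(1)$
locally. Lemma~\ref{lem3} therefore gives $u_N^\eta-u_N\to0$ in $L^1_{\rm loc}$, in
probability. The eigenvalue distribution is $\rho_N=\nabla^2u_N/2\pi$. For smooth,
compactly supported $f$, Lemma~\ref{lem2} now gives, in probability,
\begin{equation*}
 \int f\,d\rho_N=\frac1{2\pi}\int u_N^\eta\,\nabla^2f+o(1)
 =-\frac1\pi\int G_N\,\partial_{\bar w}f+o(1)
 \longrightarrow-\frac1\pi\int G\,\partial_{\bar w}f .
\end{equation*}
Since the $\rho_N$ are supported in a fixed disc, the limit is a probability measure
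and the convergence is weak.
\end{proof}

If $\gamma=0$ and $c\ne0$, Theorem~\ref{thm1} holds with $w$ restricted to
$\C\setminus\R$. The proof of Lemma~\ref{lem2} is unchanged. In
Appendix~\ref{app:unique}, two distinct solutions would give $Bw=CE\in\R$, which is
impossible. Lemma~\ref{lem3} is immediate, because every singular value of $M$ is
at least $|\Im w|$.

\section{Conclusion}
We have proved the limiting spectral law of the deep-Hebbian Jacobian at a fixed
operating point. The saddle-point equations reduce to two identities between
$2\times2$ matrices. One inequality, $CI\le1$, selects the physical solution both
inside and outside the spectrum, and it also bounds the number of small singular
values.

The results concern the limiting distribution. They do not exclude $o(N)$ outliers,
which matter for linear stability, and they do not cover operating points that
depend on the patterns. We use $uv=ACb^2$ only to locate the support, and do not
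address its interpretation in Ref.~\cite{JCHH} as an eigenvector overlap.

\appendix

\section{Matrix form of the equations and uniqueness}
\label{app:unique}
For $z\in\C$ and $h\in\R$ write
\begin{equation}
 [z,h]=\begin{pmatrix}z&-\i h\\-\i h&\bar z\end{pmatrix},\qquad
 [z,h]^{-1}=\frac{[\bar z,-h]}{|z|^2+h^2}.
\end{equation}
This matrix is $(|z|^2+h^2)^{1/2}$ times a unitary one, so the operator norm
$|\cdot|$ is multiplicative on products of such matrices. Put $\bT=[T,a]$,
$\bs=[s,b]$, $\bw=[w,0]$, $\bL=[\Lambda,0]$, and
\begin{equation}
 \bg=(\bw-\phi\bs)^{-1}=\frac{[\bar w-\phi\bar s,\ \phi b]}{q},\qquad
 \bk=(1-\bL\bT)^{-1}\bL=\frac{[\Lambda-|\Lambda|^2\bar T,\ |\Lambda|^2a]}{Q}.
\end{equation}
Then $A=\av{|\bg|^2}$, $C=\av{|\phi\bg|^2}$, $I=\alpha\av{|\bk|^2}$, and $G$ is the
first component of $\av{\bg}$. Equation~\eqref{eq:S} reads
\begin{equation}
 \bT=\av{\phi\bg},\qquad \bs=\alpha\av{\bk},\qquad CI\le1.
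 \label{eq:M}
\end{equation}

We record two facts. Expanding $|\bT|^2=|B\bar w-C\bar s|^2+C^2b^2$ and using
$\av{q/q}=1$ gives the first identity below, which also appears in
Ref.~\cite{JCHH}:
\begin{equation}
 |\bT|^2=C+(B^2-AC)|w|^2,\qquad Q=1-2\Re(\Lambda T)+|\Lambda|^2|\bT|^2.
 \label{eq:norm}
\end{equation}
Since $\gamma\ne0$, comparing the coefficients of $e^{\mp\i\theta}$ gives
\begin{equation}
 x\Lambda+x'\bar\Lambda\equiv0\quad\Longrightarrow\quad x=x'=0.
 \label{eq:line}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem1}]
Mark a second solution by primes. We have
$\phi\bg-\phi\bg'=\phi\bg\,(\bs-\bs')\,\phi\bg'$ and $\bk-\bk'=\bk(\bT-\bT')\bk'$.
By Cauchy--Schwarz,
\begin{equation}
 |\bT-\bT'|\le\sqrt{CC'}\,|\bs-\bs'|\le\sqrt{CIC'I'}\,|\bT-\bT'|\le|\bT-\bT'|.
\end{equation}
If the solutions differ, equality holds throughout. Then $CI=C'I'=1$, and there is
a constant $\kappa$ such that, almost surely, $Q'=\kappa Q$ and $q'=q/\kappa$ on
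$\{\phi>0\}$. Hence $C'E'=CE$ and $B'=\kappa B$. Both solutions satisfy $CE=Bw$, so
$\kappa=1$. Thus $A$, $B$ and $C$ agree. Equation~\eqref{eq:norm} gives
$|\bT|=|\bT'|$, and then $\Re[\Lambda(T-T')]\equiv0$. By Eq.~\eqref{eq:line},
$T=T'$. So $\bT=\bT'$ and $\bs=\bs'$, a contradiction.
\end{proof}

\section{Details of the cavity calculation}
\label{app:cavity}
We prove Lemma~\ref{lem2}. Until the last step, $\alpha$ means $P/N$, and brackets
average over the $N$ gains and the $P$ eigenvalues of $X$. We now take
$\bw=[w,-\eta]$, so that $\bg=[\bar w-\phi\bar s,\ \eta+\phi b]/q$ with
$q=|w-\phi s|^2+(\eta+\phi b)^2$. The sign $\approx$ means that the difference has
root mean square at most $N^{-1/2+o(1)}$, uniformly over neurons and bounded $w$.

\subsection{Removing one neuron}
Let $\cX=X\oplus X^\t$. Matrices $[z,h]$ act on the index of the two blocks, and $Z$
acts within each block. Define
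\begin{equation}
 \cG=(\bw-Z^\t\cX Z)^{-1}
 =\begin{pmatrix}M^\da(MM^\da+\eta^2)^{-1}&-\i\eta(M^\da M+\eta^2)^{-1}\\
 -\i\eta(MM^\da+\eta^2)^{-1}&M(M^\da M+\eta^2)^{-1}\end{pmatrix}
 \label{eq:herm}
\end{equation}
and $\cK=\cX+\cX Z\cG Z^\t\cX$. Note that $\|\cG\|\le1/\eta$. Let $\cG_{jj}$ be the
$2\times2$ block of neuron $j$. Reversing the patterns shows that $M$ and $M^\t$
have the same law. Hence $\E\cG_{jj}$ has the form $[z,h]$, and $h\gtrsim\eta$ by
Eq.~\eqref{eq:herm}. We define
\begin{equation}
 \bT=\frac1N\sum_j\phi_j\,\E\cG_{jj},\qquad \bs=\alpha\av{\bk}.
\end{equation}
Then $a\gtrsim\eta$ and $|\bk|\le1/a$, so $|\bT|$, $|\bs|$ and $I$ are at most
$N^{o(1)}$.

Let $z_j$ be column $j$ of $Z$, and let $\cK_j$ be $\cK$ computed without that
column. The block inversion formula gives
\begin{subequations}
\begin{align}
 \cG_{jj}&=(\bw-z_j^\t\cK_jz_j)^{-1},\label{eq:c1}\\
 \cK&=\cK_j+\cK_jz_j\,\cG_{jj}\,z_j^\t\cK_j,\label{eq:c2}\\
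 \cK&=\cX+\cX\sum_jz_j\,\cG_{jj}\,z_j^\t\cK_j.\label{eq:c3}
\end{align}
\end{subequations}
For the last line, note that block row $j$ of $\cG Z^\t\cX$ is
$\cG_{jj}z_j^\t\cK_j$. All factors here have norm at most $N^{o(1)}$ in every $L^p$.

Let $\tr$ be the trace over pattern indices only, and put $\hat\bs=\E\tr\cK/N$. By
Eq.~\eqref{eq:c2}, $\cK-\cK_j$ has rank at most two. The Efron--Stein inequality
therefore gives $\tr\cK_j/N\approx\tr\cK/N\approx\hat\bs$. For a fixed matrix $Y$,
the form $z_j^\t Yz_j$ has mean $\phi_j\Tr Y/N$ and variance $O(\|Y\|^2/N)$. Since
$z_j$ is independent of $\cK_j$, Eq.~\eqref{eq:c1} yields
$\cG_{jj}(\bw-\phi_j\hat\bs)\approx1$. Taking expectations shows that
$\bw-\phi_j\hat\bs$ has an inverse of norm at most $2/\eta$. Consequently
\begin{equation}
 \cG_{jj}\approx(\bw-\phi_j\hat\bs)^{-1}\approx\E\cG_{jj}.
 \label{eq:Gjj}
\end{equation}

Now take the expectation of Eq.~\eqref{eq:c3}. Replace $\cG_{jj}$ by its mean,
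average over $z_j$, and replace $\cK_j$ by $\cK$. Each summand has rank at most two,
so the result is
\begin{equation}
 \E\cK=\cX+\cX\bT\,\E\cK+\mathcal E,
\end{equation}
where $\mathcal E$ has trace norm at most $N^{1/2+o(1)}$. In the Fourier basis,
$(1-\cX\bT)^{-1}\cX$ is block diagonal with blocks $\bk$. In particular
$\|(1-\cX\bT)^{-1}\|\le1+|\bT|/a$. Solving for $\E\cK$ and taking the trace gives
$\hat\bs\approx\bs$. By Eq.~\eqref{eq:Gjj},
\begin{equation}
 \frac1N\sum_j\cG_{jj}\approx\av{\bg},\qquad \bT\approx\av{\phi\bg}.
 \label{eq:approx}
\end{equation}

\subsection{Bounds and passage to the limit}
The second component of the last relation is $a\approx\eta B+Cb$, and $b=Ia$ holds
exactly. The term $\eta B\ge N^{-o(1)}$ exceeds the error. Hence $CI\le1$ for large
$N$.

Cauchy--Schwarz now gives $|\bs|\sqrt C\le\sqrt{\alpha CI}\le\sqrt\alpha$ and
$|\bT|\sqrt I\le1+o(1)$. Taking $L^2$ norms in the identities $\bw\bg=1+\bs\,\phi\bg$
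and $\bk=\bL+\bL\bT\bk$, we obtain
\begin{equation}
 \sqrt A\le\frac{1+\sqrt\alpha}{|w|},\qquad
 \sqrt I\le\|X\|\,\bigl(\sqrt\alpha+1+o(1)\bigr).
 \label{eq:bounds}
\end{equation}
Since $|\av{\bg}|\le\sqrt A$, the off-diagonal entry of Eq.~\eqref{eq:approx} proves
Eq.~\eqref{eq:count}.

Fix $w\ne0$. By Eq.~\eqref{eq:bounds}, $\bT$ and $\bs$ are bounded, so we may pass to
a subsequence on which they converge. Couple the finite-$N$ versions of $\phi$ and
$\theta$ so that they converge almost surely. By Fatou's lemma, the limiting $A$ and
$I$ are finite and $CI\le1$. Thus $\bg$ and $\bk$ converge almost surely. They are
bounded in $L^2$, so their averages converge too. The limit therefore solves
Eq.~\eqref{eq:M}, and by Lemma~\ref{lem1} it does not depend on the subsequence. The
same argument, applied to exact solutions at points $w_n\to w$, proves continuity
of the solution and of $G$.

Finally, Eq.~\eqref{eq:approx} gives $\E|G_N(w)-G(w)|\to0$. The bound $O(1+1/|w|)$
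from Eq.~\eqref{eq:bounds} allows us to integrate this over bounded regions. \qed

\section{Removing the regularization}
\label{app:det}
We prove Lemma~\ref{lem3}. By conjugation we may assume that the disc $\mathbb D$
lies in a half-plane $\Pi=\{\Im w>\tau_0\}$ with $\tau_0>0$. Put
$\ell=\lceil\log^{20}N\rceil$. The symbol $\Gamma$ stands for a factor
$e^{O(\ell^2\log N)}$, which may change from line to line. We use two general facts.

\emph{Anti-concentration} \cite[Theorem~1.6, degree two]{MNV}. Let a real
multilinear polynomial of degree two in independent uniform signs contain $r\ge2$
quadratic monomials, in disjoint pairs of variables, whose coefficients have modulus
at least $t$. Then it falls in any given interval of length $t$ with probability
$O(r^{-1/10})$.

\emph{Cartan's estimate.} Fix $w_0\in\Pi$. Let $h$ be holomorphic on $\Pi$, with
$|h|\le e^t$ and $|h(w_0)|\ge e^{-t}$, where $t\ge1$. Then for $0<\delta\le1/2$ we have
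$|h|\ge\delta^{O(t)}$ on $\mathbb D$, outside $O(t)$ discs of radius $\delta$. To see
this, fix a larger closed disc in $\Pi$ whose interior contains $\mathbb D$ and
$w_0$. By Jensen's formula, $h$ has $O(t)$ zeros there. Divide $h$ by their Blaschke
factors for $\Pi$, and call the quotient $h_1$. Harnack's inequality for
$t-\log|h_1|\ge0$ gives $|h_1|\ge e^{-O(t)}$ on $\mathbb D$. On $\mathbb D$, each
Blaschke factor is $\gtrsim\delta$ at distance at least $\delta$ from its zero.

\subsection{The cavity matrix is spread out}
In this subsection $Z$ is any real $P\times n$ matrix with $\|Z\|\le L$. Put
\begin{equation}
 M=w-Z^\t XZ,\qquad K=X+XZM^{-1}Z^\t X,\qquad K_\pm=\tfrac12(K\pm K^\t),
\end{equation}
and define $X_\pm$ in the same way. We discard the finitely many $w$ at which $M$ is
singular.

\begin{lemma}
\label{lem4}
For all $w\in\mathbb D$ outside a set of area $O(1/N)$, there are $\ell$ disjoint
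pairs $\{\mu,\mu'\}$ of distinct indices with
$|(K_+)_{\mu\mu'}|\ge\|M^{-1}\|/\Gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: a linear equation for $K_+$ with bounded coefficients.} Let
$V=ZZ^\t/w$. From $Z^\t K=wM^{-1}Z^\t X$ we get $K=X(1+VK)$ and
$Z^\t KZ=w^2M^{-1}-w$. Replacing $X$ by $X^\t$ gives $K^\t=X^\t(1+VK^\t)$. Adding and
subtracting,
\begin{equation}
 K_\pm=X_\pm(1+VK_+)+X_\mp VK_-.
\end{equation}
The matrix $H=(1-X_+V)^{-1}=1+X_+Z(w-Z^\t X_+Z)^{-1}Z^\t$ is holomorphic and bounded
on $\Pi$, because $Z^\t X_+Z$ is real symmetric. The equation for $K_-$ gives
$K_-=HX_-(1+VK_+)$. Therefore, on $\mathbb D$,
\begin{equation}
 \|M^{-1}\|\lesssim1+\|K\|\lesssim1+\|K_+\|.
 \label{eq:sym}
\end{equation}
Substituting $K_-$ into the equation for $K_+$, we obtain
\begin{equation}
 UK_+=F,\qquad F=X_++X_-VHX_-,\qquad U=1-FV.
 \label{eq:UF}
\end{equation}
Both $U$ and $F$ are holomorphic and bounded on $\Pi$. There $U=1+O(1/|w|)$ and
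$F=X_++O(1/|w|)$.

\emph{Step 2: continuation from infinity.} Take a set $S$ of at most $4\ell$ indices
and an index $\mu$ with $\mu+1\notin S$. Form a square matrix from the columns $S$ of
$U$ and the column $\mu$ of $F$, keeping the rows $S\cup\{\mu+1\}$. For large $P$ we
have $(X_+)_{\mu+1,\mu}=\gamma/2$, so as $w\to\infty$ this matrix tends to
\begin{equation}
 \begin{pmatrix}1&*\\0&\gamma/2\end{pmatrix},
\end{equation}
whose inverse has norm $O(1)$. Its determinant is thus at least $e^{-O(\ell)}$ in
modulus at a fixed, sufficiently distant $w_0$, and at most $e^{O(\ell)}$ on $\Pi$.
Apply Cartan's estimate with $\delta=P^{-3\ell}$ to each of the at most $P^{5\ell}$
choices of $(S,\mu)$. Outside a set of area $O(\ell P^{-\ell})$, all these
determinants have modulus at least $1/\Gamma$. The matrices have size $O(\ell)$ and
norm $O(1)$, so their inverses have norm at most $\Gamma$. Hence
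\begin{equation}
 \|v\|+|\lambda|\le\Gamma\,\|Uv-\lambda Fe_\mu\|
 \label{eq:indep}
\end{equation}
for all such $(S,\mu)$, all $v$ supported on $S$, and all $\lambda\in\C$.

\emph{Step 3: finding the pairs.} Let $t>0$, and suppose that there are no $\ell$
disjoint pairs with $|(K_+)_{\mu\mu'}|>t$. The union $S_0$ of a maximal disjoint
family of such pairs has fewer than $2\ell$ elements and meets every such pair. Put
$S_1=S_0\cup(S_0-1)$.

For $\mu\notin S_1$, write $K_+e_\mu=v+v'$, where $v$ is supported on
$S_0\cup\{\mu\}$ and $\|v'\|\le t\sqrt P$. By Eq.~\eqref{eq:UF}, $Uv-Fe_\mu=-Uv'$.
Equation~\eqref{eq:indep} with $\lambda=1$ gives $1+\|K_+e_\mu\|\le\Gamma t$. In
particular $1\le\Gamma t$.

For $\mu\in S_1$, write $K_+e_\mu=v+v'$, where $v$ is the restriction to $S_1$. The
symmetry of $K_+$ and the previous case give $\|v'\|\le\Gamma t$. So
$\|Uv\|\le\|F\|+\|Uv'\|\le\Gamma t$, and Eq.~\eqref{eq:indep} with $\lambda=0$ gives
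$\|K_+e_\mu\|\le\Gamma t$.

Together these bounds give $1+\|K_+\|\le\Gamma t$. By Eq.~\eqref{eq:sym},
$t\ge\|M^{-1}\|/\Gamma$. For every smaller $t$ the $\ell$ pairs therefore exist.
\end{proof}

\subsection{Adding one neuron}
Let $m=2\lceil\sqrt\eta N\rceil$. Since $\nu\ne\delta_0$, we can order the neurons so
that the last $m$ gains exceed a positive constant. Let $Z_n$ consist of the first
$n$ columns of $Z$, and let $M_n=w-Z_n^\t XZ_n$. Write $\sigma_1\ge\sigma_2\ge\cdots$
for singular values and $\pi_j=\sigma_1\cdots\sigma_j$. Interlacing gives
\begin{equation}
 \sigma_{j+2}(M_{n+1})\le\sigma_j(M_n)\le\sigma_j(M_{n+1}).
 \label{eq:inter}
\end{equation}
Put $\epsilon=\exp(-\log^{42}N)$. Call the step $n\to n+1$ \emph{good} if
\begin{equation}
 \pi_{n+1}(M_{n+1})\ge\epsilon\,\pi_{n-1}(M_n),
 \label{eq:good}
\end{equation}
and \emph{bad} otherwise. For each of the last $m$ steps, we claim that the
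probability that $\|Z\|\le L$ and the step is bad is $O(\log^{-2}N)$.

Condition on $Z_n$, with $\|Z_n\|\le L$, and on a value of $w$ for which
Lemma~\ref{lem4} holds. With $z=z_{n+1}$, the Schur complement is
\begin{equation}
 \frac{\det M_{n+1}}{\det M_n}=w-z^\t K_+z.
\end{equation}
Condition also on the moduli of the pattern entries of the new neuron. This leaves a
multilinear polynomial of degree two in independent uniform signs. By Chebyshev's
inequality, with probability $1-O(1/\ell)$ both moduli exceed $1/2$ on a fixed
fraction of the $\ell$ pairs. (For binary patterns they always do.) The real or the
imaginary part of the polynomial then has $\gtrsim\ell$ disjoint monomials with
coefficients of modulus at least $\|M_n^{-1}\|/\Gamma$. By anti-concentration,
\begin{equation}
 |\det M_{n+1}|\ge\frac{|\det M_n|\,\|M_n^{-1}\|}{\Gamma}=\frac{\pi_{n-1}(M_n)}{\Gamma}
\end{equation}
except with probability $O(\ell^{-1/10})=O(\log^{-2}N)$. Since $1/\Gamma\ge\epsilon$
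for large $N$, the claim follows.

\subsection{Adding the last $m$ neurons}
We work on the event $\|Z\|\le L$. By Markov's inequality, more than $2^j/8$ of the
last $\min(2^j,m)$ steps are bad with probability $O(\log^{-2}N)$. Sum over the
$O(\log N)$ values of $j$ with $2^j<2m$. With probability tending to one, for every
$l\le m$ at most $l/4$ of the last $l$ steps are bad.

We follow the number $h_n$ of singular values left out of the product. Start with
$h_{N-m}=m/2$. Put $h_{n+1}=\max(h_n-1,0)$ after a good step and $h_{n+1}=h_n+1$ after
a bad one. Then $h_N=0$. Indeed, if a good step is ever taken from $0$, then $h_N$ is
the number of bad steps minus the number of good steps after the last such step,
which is at most zero. Otherwise $h_N\le m/2+m/4-3m/4=0$.

At every step,
\begin{equation}
 \pi_{n+1-h_{n+1}}(M_{n+1})\gtrsim\epsilon\,\pi_{n-h_n}(M_n).
\end{equation}
For a bad step the two indices are equal, and we use the right inequality in
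Eq.~\eqref{eq:inter}. For a good step with $h_n\ge1$, the left inequality shows that
$\pi_{j+2}(M_{n+1})/\pi_j(M_n)$ is nonincreasing in $j$. By Eq.~\eqref{eq:good} it is
at least $\epsilon$ at $j=n-1$, and hence at $j=n-h_n$. For a good step with $h_n=0$,
we use Eq.~\eqref{eq:good} and $\sigma_n(M_n)=O(1)$. Multiplying over all steps,
\begin{equation}
 Nu_N\ge\log\pi_{N-3m/2}(M_{N-m})-O(m\log^{42}N).
 \label{eq:lower}
\end{equation}

It remains to compare this product with $u_N^\eta$. Write
$\sigma_j=\sigma_j(M_{N-m})$. Setting the last $m$ gains to zero does not change
$\nu$, and it turns $M$ into $M_{N-m}\oplus w1_m$. So Eq.~\eqref{eq:count} and Markov's
inequality give
\begin{equation}
 \Sigma:=\sum_j\frac{\eta^2}{\sigma_j^2+\eta^2}\le\frac m4
\end{equation}
with probability tending to one. Then $\sigma_j\ge\eta$ for $j\le N-3m/2$. For these
$j$ we have $\frac12\log(1+\eta^2/\sigma_j^2)\le\eta^2/(\sigma_j^2+\eta^2)$. Since
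$\sigma_{j+2m}(M)\le\sigma_j$, it follows that
\begin{equation}
 Nu_N^\eta\le O(m)+\Sigma+\log\pi_{N-2m}(M_{N-m})
 \le\log\pi_{N-3m/2}(M_{N-m})+O(m\log\eta^{-1}).
\end{equation}
With Eq.~\eqref{eq:lower} this gives
$0\le u_N^\eta-u_N=O(\sqrt\eta\,\log^{42}N)\to0$. \qed

\section{Support and boundary of the spectrum}
\label{app:boundary}
We prove Theorem~\ref{thm2}. The set $\Omega$ is open because $b$ is continuous.

\subsection{Inside the boundary}
At a point of $\Omega$, both $q$ and $Q$ are bounded below, so the equations are real
analytic in $w$ and in the unknowns. Let $\delta$ be a first-order variation, with
complex coefficients, that solves the linearized equations and has $\delta w=0$ and
$\delta\bar w=\beta\in\{0,1\}$. We claim that $\beta\Re\delta G>0$ unless the
variation vanishes. The case $\beta=0$ shows that the linearization in the unknowns is
invertible, so the solution is real analytic by the implicit function theorem. The
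choice $\delta=\partial_{\bar w}$ then shows that the density is strictly positive.

Both $\bg$ and $\bk$ have the form $[f,h]=[\bar x,y]/n$ with $n=|x|^2+y^2$. For $\bg$
we have $(x,y)=(w-\phi s,\phi b)$, and for $\bk$ we have $(x,y)=(1/\Lambda-T,a)$. Put
$\omega=\delta n/n$ and $v=(\delta f,\delta h)$, so that
\begin{equation}
 nv=(\delta\bar x-\bar x\omega,\ \delta y-y\omega).
 \label{eq:nv}
\end{equation}
Define the antisymmetric bracket
$\{x,f\}=\overline{\delta\bar x}\,\delta f-\delta x\,\overline{\delta\bar f}$. Then
\begin{equation}
 n\|v\|^2-\frac{|\delta x|^2+|\delta y|^2}{n}=\Re\{x,f\}.
\end{equation}
Indeed, since $n\omega=x\,\delta\bar x+\bar x\,\delta x+2y\,\delta y$, each side times
$n$ equals
$|\delta\bar x|^2-|\delta x|^2+\Re[\bar\omega(\bar x\,\delta x-x\,\delta\bar x)]$.

Average this identity for $\bg$, and add $\alpha$ times its average for $\bk$. The
brackets contribute $\beta\,\delta G-\{s,T\}$ and $-\{T,s\}$. Using $CI=1$, we find
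\begin{equation}
 \beta\Re\delta G=
 \Bigl[\av{n\|v\|^2}_{\bg}-\frac{\|\av{\phi v}_{\bg}\|^2}{C}\Bigr]
 +\Bigl[\alpha\av{n\|v\|^2}_{\bk}-\frac{\|\alpha\av{v}_{\bk}\|^2}{I}\Bigr].
\end{equation}
Both terms are nonnegative by Cauchy--Schwarz. Suppose that both vanish. Then $nv$ is
constant for $\bk$, and it is $\phi$ times a constant for $\bg$. By the second
component of Eq.~\eqref{eq:nv}, $\omega$ is constant for $\bk$, and it is constant on
$\{\phi>0\}$ for $\bg$. For $\bk$ the first component forces $\omega=0$, because $x$ is
not constant. So $\delta Q=0$ and $\delta I=0$. Then $\delta C=0$, which forces
$\omega=0$ on $\{\phi>0\}$ for $\bg$ too.

Thus $B$, $C$ and $\bar E$ do not vary, and $C\bar E=B\bar w$ gives $\beta=0$. Now
$\delta q=0$ at $\phi=0$ as well, so $\delta A=0$. Equations~\eqref{eq:norm}
and~\eqref{eq:line} give $\delta|\bT|^2=0$ and $\delta T=\delta\bar T=0$. Hence
$\delta\bT=0$ and $\delta\bs=0$, which proves the claim.

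\subsection{Outside the boundary}
On the open set $\mathcal O=\C\setminus(\overline\Omega\cup\{0\})$ we have $a=b=0$.
There $T=\av{\phi g}$, $s=\alpha\av{k}$ and $wG=1+sT$, where $g=1/(w-\phi s)$ and
$k=\Lambda/(1-\Lambda T)$. For a second point $w'\in\mathcal O$,
\begin{equation}
 T-T'=\av{\phi^2gg'}(s-s')-\av{\phi gg'}(w-w'),\qquad s-s'=\alpha\av{kk'}(T-T').
\end{equation}
As $w'\to w$, the functions $g'$ and $k'$ converge almost surely and are bounded in
$L^2$ by Eq.~\eqref{eq:bounds}. They therefore converge weakly in $L^2$. So $T$ and $s$
are complex differentiable at $w$, unless $\alpha\av{k^2}\av{\phi^2g^2}=1$. Since
$CI\le1$, that would require $k\in e^{\i\psi}\R$ and $\phi g\in e^{-\i\psi}\R$ for a
fixed angle $\psi$. Then $1/\Lambda=\av{\phi g}+1/k\in e^{-\i\psi}\R$, contradicting
Eq.~\eqref{eq:line}. Thus $G$ is holomorphic on $\mathcal O$, and part (i) is proved.

\subsection{Boundary curve}
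A solution of the boundary equations at $w_0\ne0$ solves Eq.~\eqref{eq:S} with $b=0$,
so $w_0\notin\Omega$. Suppose that $w_0\in\mathcal O$. On a small disc around $w_0$ we
have $\alpha\av{|\phi gk|^2}=CI\le1$, with equality at the center. For almost every
$(\phi,\theta)$, the meromorphic function $\phi gk$ of $w$ is therefore square
integrable on the disc, and hence has no poles. Equality must hold in the mean value
inequality for $|\phi gk|^2$, so this function is constant. Thus
$(w-\phi s)(1/\Lambda-T)$ is constant in $w$ for some $\phi>0$ and two values of
$\Lambda$. It follows in turn that $w-\phi s$, $T$, $s=\alpha\av{k}$ and $w$ are
constant, which is absurd. So $w_0\in\partial\Omega$.

Conversely, let $w_0\in\partial\Omega$ be nonzero. Then $a=b=0$ at $w_0$. Since
$I<\infty$ and $\Lambda(\theta)$ is Lipschitz, $Q$ has no zero. If $q$ has no zero on
the support of $\nu$, then all five averages are continuous at $w_0$. So
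Eq.~\eqref{eq:J} extends from $\Omega$ to $w_0$. \qed

\section{Closed forms for a single shift}
\label{app:ring}
We prove Corollary~\ref{cor}. Here $\Lambda=\gamma e^{-\i\theta}$. By uniqueness,
$w\notin\Omega$ exactly when Eq.~\eqref{eq:S} has a solution with $a=b=0$. For such a
solution $I=\alpha\gamma^2/\bigl|1-\gamma^2|T|^2\bigr|$, and there are two cases.

If $|\gamma T|<1$, then $s=\alpha\av{k}=0$. So $T=\av{\phi}/w$ and
$C=\av{\phi^2}/|w|^2$. The conditions $|\gamma T|<1$ and $CI\le1$ together are
equivalent to $|w|\ge R_{\rm out}$.

If $|\gamma T|>1$, then $s=-\alpha/T$. With $y=\alpha/(wT)$, the equation for $T$
becomes $\av{\phi y/(1+\phi y)}=\alpha$. Its imaginary part shows that $y$ is real. The
conditions $|\gamma T|>1$ and $CI\le1$ together are equivalent to
\begin{equation}
 |w|^2\le\frac{\alpha\gamma^2}{y^2}\left(\alpha-\av{\frac{\phi^2y^2}{(1+\phi y)^2}}\right)
 =\frac{\alpha\gamma^2}{y}\av{\frac{\phi}{(1+\phi y)^2}}.
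\end{equation}
This forces $y>0$. A positive root exists, and is unique, exactly when
$\alpha<\nu(\phi>0)$. For $\phi\equiv1$ it is $y=\alpha/(1-\alpha)$.

The system is invariant under
$(w,s,T)\mapsto(e^{\i\psi}w,e^{\i\psi}s,e^{-\i\psi}T)$. So $f=wG$ depends only on $|w|$,
and by Gauss's law it is the mass of the disc of radius $|w|$. Now let $\phi\equiv1$,
$w\in\Omega$ and $\kappa=\gamma^2C$. Then $Q=1+\kappa-2\Re(\Lambda G)$, and
Eq.~\eqref{eq:J} gives $w=E$ and
\begin{equation}
 \frac1{\alpha\kappa}=\av{\frac1Q}=\bigl[(1+\kappa)^2-4\gamma^2|G|^2\bigr]^{-1/2},
 \qquad 2f=\alpha\av{\frac{1+\kappa-Q}{Q}}=\frac{1+\kappa}{\kappa}-\alpha.
\end{equation}
Hence $1/\kappa=2f+\alpha-1$ and $\gamma^2f^2/|w|^2=\kappa^2f(f+\alpha)$. We have
$f\ne0$, since $G=0$ would give $w=E=0$. Dividing by $f$ yields
Eq.~\eqref{eq:cubic}. \qed

\end{document}
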